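# Strategic Scale-Free Networks

Claude

*Autonomous unpublished manuscript*

## How Bottlenecks in Socializing Produce Power Laws

**Abstract.** This paper derives power-law degree distributions from equilibrium play in the one-shot socializing game of Golub and Livne (2010). Almost all agents have the same quadratic cost coefficient $c$, which exceeds the value $v_2$ of a friend of a friend. A growing number of agents, but a vanishing share, have sufficiently low costs. The meeting technology is log-supermodular, and the less active partner is a bottleneck. In every nontrivial symmetric equilibrium the identical agents then disperse, and their degree distribution lies between two power laws over an unboundedly wide range. The exponents are below, equal to, or above 3 according as $v_2$ is below, at, or above the efficiency threshold $c/2$. In two cases we find the exponent exactly. It is $1+c/(c-v_2)$ for an arbitrarily small fixed perturbation of the usual product technology, and $\pi/\arccos(v_2/c)$ for the harmonic mean.

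---

In many social networks, the share of people with $t$ friends declines roughly like $t^{-\gamma}$ over a wide range of $t$. The exponent $\gamma$ matters for contagion and for distances, and the value $\gamma=3$ separates very different kinds of behavior. Why should people who weigh the costs and benefits of friendship produce such a distribution? And what does $\gamma$ reveal about those costs and benefits?

Golub and Livne (2010), henceforth GL, built a model for questions of this kind. Agents choose how much to socialize, links form at random, and friends and friends of friends are both valuable. With link probabilities equal to the product of the two efforts, GL obtain the random graphs of Chung and Lu (2002) in equilibrium. But in their sparse regime an agent's expected degree is proportional to her exogenous sociability. A power law comes out only if one is put in.

We show that the same game generates power laws by itself when the meeting technology has a *bottleneck*: one person's effort can make up for only a bounded multiple of the other's. We keep GL's preferences, timing and information, and we use just two cost levels. Nearly everyone is *ordinary*, with cost coefficient $c>v_2$. Left to themselves, these agents would have boundedly many friends. About $k$ of the $n$ agents are *sociable*, with a sufficiently low but fixed cost, where $k\to\infty$ and $k/n\to0$.

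The first main result covers every log-supermodular technology with a bottleneck. In every nontrivial symmetric equilibrium, the sociable agents have on the order of $\sqrt k$ friends. The ordinary agents spread out beneath them, with a degree distribution bounded above and below by power laws. Whatever the technology in this class, the exponents cross 3 exactly at $v_2=c/2$. This is the threshold at which, in GL, a planner would switch from little socializing to a great deal.

The second main result determines the exponent for two kinds of technology, as summarized in Table 1. In both, every nontrivial symmetric equilibrium has the same exponent, which depends only on $v_2/c$.

| Technology $p(x,y)$ | Largest expected degree | Degree exponent |
|---|---|---|
| $xy$ | bounded | no power law |
| log-supermodular, with a bottleneck | order $\sqrt k$ | between two constants that exceed 2 |
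| $(1-\eta)xy+\eta\min(x,y)$, fixed $\eta\in(0,1)$ | order $\sqrt k$ | $1+c/(c-v_2)$ |
| $2xy/(x+y)$ | order $\sqrt k$ | $\pi/\arccos(v_2/c)$ |

*Table 1: Nontrivial symmetric equilibria when $v_2<c$ and a small minority has sufficiently low costs. Exponents refer to degrees far from both ends of the distribution.*

These two cases also exhibit a new tipping point. If the sociable agents number $n^\beta$ with $\beta>2/(\gamma+1)$, then every ordinary agent's expected degree and payoff grow as powers of $n$.

Section 1 discusses earlier work and Section 2 describes the game. Section 3 treats general technologies and Section 4 computes exact exponents. Section 5 turns to realized networks and to the role of the assumptions. Section 6 closes with open questions.

## 1. Related Literature

The closest work is GL, which builds on the socializing model of Cabrales, Calvó-Armengol and Zenou (2011). GL allow a general technology when agents are homogeneous. They show that the symmetric pure equilibrium is sparse when $v_2<c$, with limiting degree $v_1/(c-v_2)$, and that efficient uniform socializing becomes intense at $\tau_{\rm eff}=c/2$. Their heterogeneous model uses the product technology. More recently, Arieli, Baumann and Hann-Caruthers (2025) obtain random graphs, closely related to those of Erdős and Rényi, from mixed equilibria of an anonymous connections game.

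Most explanations of power-law degrees are dynamic. Barabási and Albert (1999) use growth and preferential attachment, and Jackson and Rogers (2007) use growth and meetings through friends. Optimizing agents appear in the dynamic models of Fabrikant, Koutsoupias and Papadimitriou (2002) and König, Tessone and Zenou (2014). Avin et al. (2018) derive preferential attachment as the equilibrium of a sequential arrival game. Among static theories, Caldarelli et al. (2002) obtain power laws from particular pairings of an exogenous fitness distribution with a linking rule. Geerolf (2017) obtains them from complementarities in an assignment model of firms with heterogeneous skills. In our game all moves are simultaneous, and the agents who populate the power law are identical. We know of no earlier result of this kind.

Several ideas are borrowed. That indifference can pin down a distribution of actions among identical players is familiar from price dispersion (Varian, 1980; Burdett and Judd, 1983). The threshold at 3 comes from a truncated form of the counting identity behind the friendship paradox (Feld, 1991), used in the manner of constant-flux arguments in turbulence. The reflection $z\mapsto-z$ in the harmonic case, and the resulting arccosine, are known from the $O(n)$ loop model (Kostov, 1989; see Borot, Bouttier and Guitter, 2012). Our equilibrium condition is an inequality with an unknown support, so we must first prove that it is an equation.

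## 2. The Environment

**Basics.** There are $n\ge3$ agents, and agent $i$ chooses an intensity $x_i\in[0,1]$. The *technology* $p:[0,1]^2\to[0,1]$ satisfies GL's conditions: it is continuous, symmetric and strictly increasing in each argument on $(0,1]^2$, with $p(0,0)=0$ and $p(1,1)=1$. We add two assumptions.

**(A1) Bottleneck.** For some constant $B$, we have $p(x,y)\le B\,p(y,y)$ for all $x,y$.

**(A2) Log-supermodularity.** If $0<x<x'$, then $p(x',y)/p(x,y)$ is nondecreasing in $y>0$.

The bottleneck constant at small intensities is
$$B_0=\lim_{\epsilon\downarrow0}\ \sup_{0<y\le x\le\epsilon}\frac{p(x,y)}{p(y,y)}\in[1,B].$$

**Timing.** Each agent privately learns her cost coefficient $\theta_i$. Independently across agents, it is $c_0$ (sociable) with probability $k/n$ and $c$ (ordinary) otherwise. Agents choose intensities simultaneously. Each link $ij$ then forms independently with probability $p(x_i,x_j)$.

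**Preferences.** A friend of a friend is an agent at distance exactly two. With $v_1>v_2>0$, agent $i$ maximizes the expectation of
$$v_1\cdot\#\text{friends}+v_2\cdot\#\text{friends of friends}-\frac{\theta_i}{2}\Big(\sum_{j\ne i}p(x_i,x_j)\Big)^2 .$$
The technology and the parameters $v_1,v_2,c,c_0$ are fixed as $n$ grows.

**(A3) A small sociable minority.** We have $v_2<c$ and $0<c_0<v_2/(2B_0)$. Moreover, $k=k_n\to\infty$ and $k/n\to0$.

**Comments on the Modeling Assumptions.** Assumption (A1) says that one cannot see much of a person who rarely goes out. The product technology violates it. Assumption (A2) says that going out more does not tilt one's friendships toward less active people. Two examples satisfy both.

First, suppose each agent attends a fraction $x$ of all social events. A share $\eta\in(0,1)$ of events have a commonly agreed ranking, and among these she attends the best ones. Among the rest she picks at random. The fraction of events that two agents both attend is
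$$p(x,y)=(1-\eta)xy+\eta\min(x,y).$$
We call this the *shared calendar*. It has $B=1/\eta$ and $B_0=1$, and it is uniformly within $\eta$ of the product.

Second, suppose an agent takes time $1/x$ to answer a message, and an exchange needs an answer from each side. The rate of exchanges is proportional to the *harmonic mean*
$$p(x,y)=\frac{2xy}{x+y},$$
for which $B=B_0=2$.

## 3. General Technologies

All proofs are in the appendix.

### 3.1 Equilibrium

By an *equilibrium* we mean a symmetric Bayesian Nash equilibrium in mixed strategies, that is, one distribution of intensities for each cost type. It is *nontrivial* unless everyone chooses zero.

**Theorem 1.** *Under (A1), a nontrivial equilibrium exists for every $n$.*

Fix a nontrivial equilibrium. Let $\nu$ be $n-1$ times the unconditional distribution of an agent's intensity, and let $S$ be its support. Define
$$f(x)=\int p(x,y)\,\nu(dy),\qquad g(x)=\int p(x,y)f(y)\,\nu(dy).$$
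An agent who chooses $x$ has expected degree $f(x)$, and the average expected degree of her friends is $g(x)/f(x)$. Put
$$N(t)=\nu\{x:f(x)\ge t\},\qquad D=\max_S f,\qquad \ell=\max\{1,\min_S f\}.$$
Thus $N(t)$ is the expected number of other agents whose expected degree is at least $t$. A power law with exponent $\gamma$ corresponds to $N(t)\propto t^{1-\gamma}$.

### 3.2 Asymptotic Results

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to positive constant factors. Constants depend only on $p,v_1,v_2,c,c_0$, and never on $n$ or the equilibrium.

**Theorem 2.** *Assume (A1)–(A3). There are constants $C$ and $2<\gamma_1\le\gamma_2<\infty$ such that the following hold for all large $n$ and every nontrivial equilibrium.*

1. *We have $D\asymp\sqrt k$ and $N(\sqrt k/C)\asymp k$. All agents with expected degree at most $\sqrt k/C$ are ordinary. The ratio $\sqrt k/\ell$ tends to infinity, uniformly over equilibria.*
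2. *Whenever $C\ell\le s\le t\le\sqrt k/C$,*
$$C^{-1}(t/s)^{1-\gamma_2}\le\frac{N(t)}{N(s)}\le C\,(t/s)^{1-\gamma_1}.$$
3. *One can take $\gamma_2<3$ if $v_2<c/2$, $\gamma_1=\gamma_2=3$ if $v_2=c/2$, and $\gamma_1>3$ if $v_2>c/2$.*

The mechanism is a ladder. Sociable agents raise their intensities until their friends' circles overlap, which happens at degree of order $\sqrt k$. Because $v_2<c$, an ordinary agent will sustain a high degree only to reach people who are better connected than she is. Some ordinary agents therefore climb toward the sociable ones. Only a limited number can do so, since the climbers increasingly meet one another. But the climbers are now attractive friends themselves, and they support a larger group one rung down. Costs and indirect benefits are both quadratic in degree, so every rung poses the same problem on a different scale.

The threshold in part 3 has a simple source. A two-step path gives $v_2$ to the agent at its start and costs $c/2$ to the agent in its middle. On the scale of these quantities, all ordinary agents high on the ladder break even. If $v_2<c/2$, each rung runs a deficit, which must be covered by paths through the rungs above. The sum of squared degrees is then concentrated at the top, which means an exponent below 3. If $v_2>c/2$, the reverse holds. GL's planner makes the same comparison of $v_2$ with $c/2$.

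## 4. Exact Exponents

### 4.1 Two Technologies

Given a sequence of nontrivial equilibria, call a sequence of degrees $t_n$ *intermediate* if $t_n/\ell\to\infty$ and $t_n/\sqrt k\to0$. Such sequences exist by Theorem 2.

**Theorem 3.** *Assume (A1)–(A3), and suppose that either $B_0=1$ (as for the shared calendar) or $p$ is the harmonic mean. Set*
$$\gamma=1+\frac{c}{c-v_2}\quad\text{in the first case},\qquad \gamma=\frac{\pi}{\arccos(v_2/c)}\quad\text{in the second}.$$
*For every sequence of nontrivial equilibria, every intermediate sequence $t_n$, and every $\xi>0$,*
$$\frac{N(\xi t_n)}{N(t_n)}\longrightarrow \xi^{\,1-\gamma}.$$

In both cases $\gamma$ rises from 2 to infinity as $v_2/c$ goes from 0 to 1. It does not depend on the value of direct friends, or on the number or cost of the sociable agents. For the shared calendar it does not depend on $\eta$ either.

The first formula has a short explanation. When $p$ is close to the minimum, extra effort wins new friends only among people who socialize more than oneself. Indifference at a large degree $t$ then requires
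$$ct\approx v_2\,\mathbb E[\text{degree}\mid\text{degree}>t],$$
and this proportionality characterizes the Pareto distribution.

The harmonic case is harder. Payoffs are analytic in intensity, and agents might conceivably sort into widely spaced tiers with a different exponent. The proof rules out every such arrangement at intermediate degrees.

### 4.2 Social Networking Technology

The ladder may or may not reach the bulk of the population. Let $U$ be an ordinary agent's equilibrium payoff.

**Corollary 1.** *Under the hypotheses of Theorem 3, let $k=n^\beta$ with $0<\beta<1$. In every nontrivial equilibrium,*
$$\ell=n^{\max\left\{0,\ \frac\beta2-\frac{1-\beta}{\gamma-1}\right\}+o(1)}\qquad\text{and}\qquad 1+U\asymp\ell^2 .$$

The critical mass is therefore $n^{2/(\gamma+1)}$, which is less than $n^{2/3}$. Below it, the power law describes a vanishing share of the population. Above it, even the least active agent has polynomially many friends in expectation. A service that raises $v_2$ lowers the critical mass. It can thus tip a whole population while $v_2$ remains well below GL's threshold $c$.

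The exponent also reveals preferences, given the technology. We have $v_2/c=(\gamma-2)/(\gamma-1)$ for the shared calendar and $v_2/c=\cos(\pi/\gamma)$ for the harmonic mean.

## 5. Extensions

### 5.1 Realized Networks

The results carry over from expected to realized degrees. Let $Z(t)$ be the number of agents who end up with at least $t$ friends.

**Proposition 1.** *Assume (A1)–(A3), and let $t_n$ be intermediate.*

1. *If $t_n/\log n\to\infty$, then $Z(t_n)\asymp N(t_n)$ with probability tending to one. For the technologies of Theorem 3, $Z(t_n)/N(t_n)\to1$ in probability.*
2. *If $x_n\in S$ and $f(x_n)=t_n$, then $g(x_n)/f(x_n)\sim\frac{c}{2v_2}\,t_n$.*

Part 2 says that the network is assortative: the average degree of an agent's friends is proportional to her own. In a Chung–Lu graph it does not depend on her own degree.

### 5.2 The Role of the Assumptions

Neither the bottleneck nor the minority suffices alone.

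**Proposition 2.** *Let $0<c_0<v_2<c$. Expected degrees are bounded, uniformly over large $n$ and nontrivial equilibria, in each of these cases: (i) (A1) holds and $k=0$; (ii) $p(x,y)=xy$ and $k/n\to0$.*

GL suggest that their results for heterogeneous agents extend to a wide class of technologies. That class cannot include those satisfying (A1) and (A2). If the sociable share is fixed and small, their threshold is close to $c$, so it predicts bounded degrees. But Step 1 in the proof of Lemma 4 does not use $k/n\to0$, and it gives $D\gtrsim\sqrt k$ whenever $c_0<v_2/(2B_0)$.

## 6. Concluding Remarks

A power law can arise in a single round of socializing, as the distribution that leaves identical people indifferent about how hard to pursue well-connected friends. Its exponent then carries economic information. Within the class studied here, comparing it with 3 is the same as comparing the value of friends of friends with the efficiency threshold.

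Some questions remain open. For general technologies we have bounds on the exponent, and we do not know whether a single exponent always exists. We do not claim that equilibrium is unique, and we do not describe the exact shape of the distribution at its two ends. Finally, the argument uses quadratic costs, which give costs and indirect benefits the same scaling. It would be useful to know how much of the power law survives when costs are only approximately quadratic.

## Appendix

**Preliminaries.** The map $x\mapsto p(x,x)$ is an increasing homeomorphism of $[0,1]$. Relabeling intensities by it changes neither the game nor (A1)–(A3). So we assume $p(x,x)=x$, as already holds for the harmonic mean. Then
$$\min(x,y)\le p(x,y)\le B\min(x,y).\tag{1}$$
For a nontrivial strategy profile, $f$ is continuous and strictly increasing, with $f(0)=0$. For $0\le t\le D$, let $x_t$ solve $f(x_t)=t$. Define
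$$M(t)=\int_{f(y)\ge t}f(y)\,\nu(dy),\qquad \kappa=\frac{c}{2v_2}>\frac12 .$$
The lower bound in (1) gives
$$x_tN(t)\le t,\qquad \int_{f(y)<t}y\,\nu(dy)\le t,\qquad x_tM(t)\le g(x_t),\qquad \int y\,\nu(dy)\le D.\tag{2}$$

A given third agent is a common friend of agents with intensities $x$ and $y$ with probability
$$h(x,y)=\frac1{n-1}\int p(x,z)p(z,y)\,\nu(dz).$$
These events are independent across third agents, and $\int h(x,y)\,\nu(dy)=g(x)/(n-1)$. The expected number of others within distance two of an agent who chooses $x$ is therefore
$$W(x)=\int\Big[1-(1-p(x,y))(1-h(x,y))^{n-2}\Big]\nu(dy).$$
With cost coefficient $\theta$, her payoff is exactly $V(x)-\frac\theta2Q(x)$, where
$$V=(v_1-v_2)f+v_2W,\qquad Q(x)=\frac{n-2}{n-1}f(x)^2+\int p(x,y)^2\,\nu(dy).$$
Payoffs are continuous, so every point of $S$ is a best response for some type. Intensity zero yields payoff zero.

For $y\in S$ and any $x$, (1) gives
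$$p(x,y)+(n-2)h(x,y)\le B(1+D)x.\tag{3}$$
We measure the overlap among friends' circles by $\omega(x)=B(1+D)x+1/(n-1)$.

**Lemma 1.** *Let $\Delta$ denote the increment from $x$ to $x'>x$. Then $\Delta V\ge(v_1-v_2)\Delta f$, and*
$$(1-\omega(x'))(v_1\Delta f+v_2\Delta g)\le\Delta V\le v_1\Delta f+v_2\Delta g,$$
$$\Delta(f^2)-2\Delta f\le\Delta Q\le\Delta(f^2)+2Bx'\Delta f .$$

*Proof.* Use primes for values at $x'$. The integrand of $\Delta W$ is
$$\Delta p\,(1-h)^{n-2}+(1-p')\big[(1-h)^{n-2}-(1-h')^{n-2}\big]\ge0 .$$
The bracket lies between $(n-2)(1-h')^{n-3}\Delta h$ and $(n-2)\Delta h$. Integrating, and using (3) with the inequality $\prod(1-a_i)\ge1-\sum a_i$ for $a_i\in[0,1]$, we get
$$(1-\omega(x'))(\Delta f+\Delta g)\le\Delta W\le\Delta f+\Delta g.$$
This gives the claims about $V$. Those about $Q$ follow from $f\le n-1$ and $0\le\Delta(p^2)\le2Bx'\Delta p$. ∎

**Proof of Theorem 1.** For $x<x'\le\epsilon$, Lemma 1 and (1) give $\Delta Q\le2nB\epsilon\,\Delta f$. So for small enough $\epsilon>0$, depending on $n$, both types' payoffs are strictly increasing on $[0,\epsilon]$ against every nontrivial profile.

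Restrict intensities to $[\epsilon,1]$. Pairs of probability measures on this interval form a convex set that is compact in the weak topology. Payoffs are jointly continuous in one's own intensity and the pair used by the others. Hence the best-response correspondence has nonempty convex values and a closed graph, and it has a fixed point (Glicksberg, 1952). Deviations below $\epsilon$ are unprofitable, so the fixed point is an equilibrium of the original game. ∎

This argument also shows that zero is never a best response to a nontrivial profile. From now on we fix a nontrivial equilibrium and take $n$ large. The next two lemmas record that no agent gains by socializing more, or less.

**Lemma 2.** *If $x\in(0,1)$ is a best response for cost $\theta$ and $\omega(x)<1$, then*
$$(1-\omega(x))\Big(v_1+v_2\frac{g(x)}{f(x)}\Big)\le\theta\,\big(f(x)+\omega(x)\big).$$

*Proof.* Let $x'>x$. By (A2), both $f(y)$ and $p(x',y)/p(x,y)-1$ are nondecreasing in $y$. They are therefore nonnegatively correlated under the probability measure $p(x,y)\nu(dy)/f(x)$. This says that $\Delta g\ge(g(x)/f(x))\Delta f$. Insert this and Lemma 1 into $\Delta V\le\frac\theta2\Delta Q$, divide by $\Delta f$, and let $x'\downarrow x$. ∎

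**Lemma 3.** *There are constants $\lambda,t_0,C_1>1$ such that, if $x$ is a best response for an ordinary agent and $t=f(x)\ge t_0$, then*
$$xM(\lambda t)\gtrsim t^2\qquad\text{and}\qquad M(t)\le C_1M(\lambda t).$$

*Proof.* Since $v_2<c$, we can choose $\delta\in(0,1)$ with $c(1-\delta/2)>v_2(1+\delta)$. Let $\lambda=1+\delta$, and compare $x$ with the intensity that gives degree $(1-\delta)t$. Then $\Delta f=\delta t$. Separating partners whose degree is below $\lambda t$ from the rest gives $\Delta g\le\lambda\delta t^2+BxM(\lambda t)$. By optimality and Lemma 1,
$$v_1\delta t+v_2\lambda\delta t^2+v_2BxM(\lambda t)\ge c\delta(1-\delta/2)t^2-c\delta t .$$
For large $t$ this is the first claim. The second follows because $x(M(t)-M(\lambda t))\le\lambda t\,xN(t)\le\lambda t^2$. ∎

We next locate the top of the distribution and show that overlap is negligible well below it.

**Lemma 4.** *We have $D\asymp\sqrt k$, and $D/\ell\to\infty$ uniformly over equilibria. There is a constant $\delta_0>0$ such that:*

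*(a) every sociable agent has expected degree above $\delta_0D$;*

*(b) for $1\le t\le\delta_0D$, we have $\omega(x_t)\lesssim t/D$ and $\omega(x_t)\le1/2$;*

*(c) $N(\delta D)\asymp k$ for each fixed $\delta\in(0,\delta_0]$, with constants that may depend on $\delta$.*

*Proof. Step 1.* Choose $B'>B_0$ with $c_0<v_2/(2B')$. If $x$ is below a small constant, then $q_y:=p(x,y)\le B'y$ for all $y$. Hence $p(y,z)\ge\min(q_y,q_z)/B'$, and
$$g(x)=\iint\frac{q_y+q_z}{2}\,p(y,z)\,\nu(dy)\nu(dz)\ge\frac1{2B'}\iint q_yq_z\,\nu(dy)\nu(dz)=\frac{f(x)^2}{2B'} .$$
Since $x\le\omega(x)$, the inequality of Lemma 2 fails for $\theta=c_0$ whenever $\omega(x)$ is below a small constant. So every sociable best response satisfies $x\gtrsim1/(1+D)$. The sociable agents have $\nu$-mass $k(n-1)/n$, so (2) gives $D\gtrsim k/(1+D)$. Thus $D\gtrsim\sqrt k$, and in particular $D\to\infty$.

*Step 2.* The intensity $\bar x=\max S$ earns a nonnegative payoff for some type. Since $Q(\bar x)\ge D^2-2D$, this forces $W(\bar x)\gtrsim D^2$. Applying (3) with the arguments exchanged gives $W(\bar x)\le\int\min(1,2BDy)\,\nu(dy)$. So, for a constant $\delta_1>0$,
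$$\int\min(y,1/D)\,\nu(dy)\ge2\delta_1D.\tag{4}$$
By (1) and the concavity of $\min(\cdot,y)$, it follows that $f(x)\ge2\delta_1D\min(1,xD)$ for all $x$. Together with Step 1, this gives (a) for small $\delta_0\le\delta_1$. It also gives $x_t\le t/(2\delta_1D^2)$ for $t\le\delta_1D$. Since $D\le n-1$, we obtain (b), after decreasing $\delta_0$ if necessary.

By (2), agents with degree below $\delta_1D$ contribute at most $\delta_1D$ to (4). Hence
$$N(\delta_1D)\ge\delta_1D^2.\tag{5}$$

*Step 3.* For $t\ge t_0$, ordinary agents contribute at most $C_1M(\lambda t)$ to $M(t)$. Indeed, if they contribute anything, let $t'\ge t$ be the least degree at or above $t$ in their support. By Lemma 3 their contribution is at most $M(t')\le C_1M(\lambda t')\le C_1M(\lambda t)$.

Sociable agents contribute at most $kD$. So $M(t)\le C_1M(\lambda t)+kD$. Iterate this until the argument exceeds $D$, where $M$ vanishes. For some constant $A_0$ we obtain
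$$N(t)\le M(t)/t\lesssim k\,(D/t)^{A_0}\qquad(t_0\le t\le D).$$
Together with (5), this gives $D^2\lesssim k$ and (c). If $\ell\ge t_0$, it also gives $n-1=N(\ell)\lesssim k(D/\ell)^{A_0}$. If $\ell<t_0$, then $D/\ell\gtrsim\sqrt k$. In either case $D/\ell\to\infty$. ∎

When $\lambda t\le\delta_0D$, the sociable agents' contribution to $M(t)$ is also counted in $M(\lambda t)$. So Step 3 shows that
$$M(t)\le(C_1+1)M(\lambda t)\qquad(t_0\le t\le\delta_0D/\lambda).\tag{6}$$

**Lemma 5.** *We have $1+U\asymp\ell^2$. For $\ell\le t\le\delta_0D$, put $\varepsilon(t)=\ell/t+t/D$. Then*
$$g(x_t)\le\big(\kappa+O(\varepsilon(t))\big)t^2,\qquad\text{and}\qquad g(x_t)=\big(\kappa+O(\varepsilon(t))\big)t^2\ \text{ if }x_t\in S.$$

*Proof.* By Lemma 4, $\underline x=\min S$ is an ordinary best response and $\omega(\underline x)\le1/2$. Lemma 2 gives $g(\underline x)\lesssim\ell^2$. Hence $0\le U\le v_1f(\underline x)+v_2g(\underline x)\lesssim\ell^2$.

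If $\ell>1$, then $g\ge\ell f$ everywhere. By Lemma 1, choosing degree $s=v_2\ell/(2c)$ yields at least
$$\tfrac12v_2\ell s-\tfrac c2(s^2+s)=\tfrac c2(s^2-s).$$
So $1+U\gtrsim\ell^2$.

Now apply Lemma 1 from $0$ to $x_t$. An ordinary agent gets at most $U$ at $x_t$, so
$$(1-\omega(x_t))\,v_2g(x_t)\le U+\tfrac c2(t^2+t).$$
If $x_t\in S$, she gets exactly $U\ge0$ there, so
$$v_1t+v_2g(x_t)\ge\tfrac c2(t^2-2t).$$
The claims follow from Lemma 4(b). ∎

In particular, by (2), there is a constant $K$ with
$$x_tM(t)\le Kt^2\qquad(\ell\le t\le\delta_0D).\tag{7}$$

**Lemma 6.** *There are constants $C_0$, $L\ge2$ and $\delta_2>0$ such that, for $t\in I=[C_0\ell,D/C_0]$,*
$$M(t)\lesssim M(Lt)\le(1-\delta_2)M(t),\qquad M(t)\asymp tN(t),\qquad x_t\asymp t^2/M(t).$$

*Proof.* Let $R=2B(1+2K)$ and $L=R^2$. Take $C_0$ so large that $[t/L,Lt]\subset[t_0\ell,\delta_0D/\lambda]$ for $t\in I$. The bounds $M(t/L)\lesssim M(t)\lesssim M(Lt)$ follow from (6).

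We prove that $M(Ls)\le(1-\delta_2)M(s)$ for $s\in[t/L,t]$. We may assume $M(Ls)\ge M(s)/2$. Put $u=Rs$. For any $y$ with $f(y)\ge s$, apply (7) at degree $\min(f(y),u)$ to get
$$\min(y,x_u)\le\frac{2K\min(f(y),u)^2}{M(s)} .$$
Now $\min(f(y),u)^2$ is at most $uf(y)$, and it is at most $uf(y)/R$ when $f(y)\ge Ls$. By (1) and (2),
$$\frac uB\le\int\min(y,x_u)\,\nu(dy)\le s+2Ku\Big(\frac{M(s)-M(Ls)}{M(s)}+\frac1R\Big).$$
Dividing by $u$ and using the choice of $R$, we find $1-M(Ls)/M(s)\ge1/(4BK)$, as required.

It follows that $tN(t)\le M(t)\lesssim M(t)-M(Lt)\le LtN(t)$.

The upper bound on $x_t$ is (7). For the lower bound, note that $M(t)<M(t/L)$. So some $x\in S$ has $t/L\le f(x)<t$. It is an ordinary best response, and Lemma 3 gives $x_t\ge x\gtrsim t^2/M(t/L)\gtrsim t^2/M(t)$. ∎

**Proof of Theorem 2.** Part 1 is contained in Lemma 4. Iterating Lemma 6 gives constants $0<a\le A$ with
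$$(t/s)^{-A}\lesssim M(t)/M(s)\lesssim(t/s)^{-a}\qquad(s\le t\text{ in }I).\tag{8}$$
Since $N(t)\asymp M(t)/t$, part 2 holds with $\gamma_1=2+a$ and $\gamma_2=2+A$.

For part 3, we shrink $I$ by constant factors at both ends as needed. Define
$$J(t)=\int_{f(y)<t}\big(g(y)-f(y)^2\big)\nu(dy)=\iint_{f(y)<t\le f(z)}p(y,z)\big(f(z)-f(y)\big)\,\nu(dy)\nu(dz).$$
The two expressions agree because pairs with both degrees below $t$ cancel by symmetry.

By (1) and (2), $J(t)\le BtM(t)$. For a lower bound, keep only the pairs with $t/L\le f(y)<t$ and $f(z)\ge2t$. By Lemma 6, these $y$ have mass $\gtrsim M(t)/t$, and $p(y,z)\ge x_{t/L}\gtrsim t^2/M(t)$. So $J(t)\gtrsim tM(2t)\gtrsim tM(t)$. Therefore
$$J(t)\asymp tM(t)\asymp t^2N(t).\tag{9}$$
On the other hand, Lemma 5 gives
$$J(Lt)-J(t)=\big(\kappa-1+O(\varepsilon(t))\big)\int_{t\le f(y)<Lt}f(y)^2\,\nu(dy).$$
By Lemma 6, the last integral is $\asymp tM(t)\asymp J(t)$. Shrinking $I$ makes $\varepsilon(t)$ as small as we like throughout $I$. There are three cases.

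If $v_2<c/2$, then $\kappa>1$, and $J(Lt)/J(t)$ is at least a constant greater than one. By iteration and (9), $N(t)/N(s)\gtrsim(t/s)^{-2+a'}$ for some $a'\in(0,1)$. Take $\gamma_2=3-a'$, and decrease $\gamma_1$ to this value if it is larger.

If $v_2>c/2$, then $J(Lt)/J(t)$ is at most a constant less than one. So $N(t)/N(s)\lesssim(t/s)^{-2-a'}$ for some $a'>0$. Take $\gamma_1=3+a'$, and increase $\gamma_2$ if necessary.

If $v_2=c/2$, then $J(Lt)/J(t)=1+O(\varepsilon(t))$. The sum of $\varepsilon$ along any geometric progression of ratio $L$ in $I$ is bounded. So $t^2N(t)$ varies by only a constant factor on $I$, and we can take $\gamma_1=\gamma_2=3$. ∎

**Proof of Theorem 3.** We rescale around $t_n$, pass to a limit, and solve the limiting problem.

Let $\sigma_n=x_{t_n}$, which tends to zero by Lemma 4(b). Define
$$\nu_n(\cdot)=\frac{\sigma_n}{t_n}\nu(\sigma_n\,\cdot),\quad p_n(x,y)=\frac{p(\sigma_nx,\sigma_ny)}{\sigma_n},\quad f_n(x)=\frac{f(\sigma_nx)}{t_n},\quad g_n(x)=\frac{g(\sigma_nx)}{t_n^2}.$$
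Then $f_n(x)=\int p_n(x,y)\,\nu_n(dy)$, $g_n(x)=\int p_n(x,y)f_n(y)\,\nu_n(dy)$, and $f_n(1)=1$. The kernels $p_n$ converge locally uniformly on $(0,\infty)^2$ to a kernel $P$. It is the minimum if $B_0=1$, and the harmonic mean in the other case.

For fixed $\xi\ge1$ and large $n$, Lemma 6 and (8) give
$$\xi^{2+a}\lesssim f_n^{-1}(\xi)\lesssim\xi^{2+A},\qquad \xi^{-2-A}\lesssim f_n^{-1}(1/\xi)\lesssim\xi^{-2-a},\tag{10}$$
with constants independent of $\xi$. So $\{1/\xi\le f_n\le\xi\}$ lies in a compact subset of $(0,\infty)$ that does not depend on $n$. Outside this set, (2), (7) and (8) give
$$\int_{f_n<1/\xi}y\,\nu_n(dy)\le\frac1\xi,\qquad \int_{f_n\ge\xi}f_n(y)\,\nu_n(dy)=\frac{\sigma_nM(\xi t_n)}{t_n^2}\lesssim\xi^{-a}.\tag{11}$$

Since $\int\min(1,y)\,\nu_n(dy)\le1$, every subsequence has a further subsequence along which $\nu_n$ converges vaguely on $(0,\infty)$ to a measure $\nu_*$. By (1) and (11), the two tails contribute uniformly little to $f_n(x)$ and $g_n(x)$. So $f_n$ converges pointwise to
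$$f_*(x)=\int P(x,y)\,\nu_*(dy).$$
The convergence is locally uniform, because the $f_n$ are monotone and $f_*$ is concave, hence continuous. In the same way, $g_n$ then converges locally uniformly to
$$g_*(x)=\int P(x,y)f_*(y)\,\nu_*(dy).$$
The limit has two properties.

**(L1)** We have $f_*(1)=1$ and $f_*(0+)=0$. As $x\to\infty$, $f_*(x)\to\infty$ and $f_*(x)^2/x\to0$.

**(L2)** We have $g_*\le\kappa f_*^2$ on $(0,\infty)$, with equality on the support of $\nu_*$.

Property (L1) follows from (10). Property (L2) follows from Lemma 5, since every point in the support of $\nu_*$ is a limit of points in the supports of the $\nu_n$.

Lemmas 7 and 8 below show that $f_*$ is strictly increasing and that $\nu_*\{f_*\ge\xi\}$ is a positive constant times $\xi^{1-\gamma}$. In particular, $\nu_*$ has no atoms. Using (11) for the upper tail, we get
$$\frac{\sigma_n}{t_n}N(\xi t_n)=\nu_n\{f_n\ge\xi\}\longrightarrow\nu_*\{f_*\ge\xi\}.$$
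Dividing by the same expression at $\xi=1$ proves the claim along the subsequence. The initial subsequence was arbitrary, so the theorem follows. ∎

**Lemma 7.** *If $P$ is the minimum, then (L1) and (L2) imply that $f_*$ is strictly increasing and $\nu_*\{f_*\ge t\}\propto t^{-c/(c-v_2)}$.*

*Proof.* The right derivatives of $f_*$ and $g_*$ at $x$ are $\nu_*((x,\infty))$ and $\int_{(x,\infty)}f_*\,d\nu_*$. Since $f_*$ is unbounded, so is the support of $\nu_*$. Hence $f_*$ is strictly increasing.

Suppose $(x_1,x_2)$, with $0\le x_1<x_2<\infty$, is a maximal gap in the support. Both $f_*$ and $g_*$ are affine there, so $\kappa f_*^2-g_*$ is strictly convex. It vanishes at both ends, by (L2), and also by (L1) if $x_1=0$. It is then negative inside the gap, contradicting (L2). So the support is $(0,\infty)$, and $g_*=\kappa f_*^2$ everywhere.

Let $n_*(t)=\nu_*\{f_*>t\}$. Taking right derivatives gives $\int_{f_*>t}f_*\,d\nu_*=2\kappa t\,n_*(t)$. Equivalently,
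$$\int_t^\infty n_*(s)\,ds=(2\kappa-1)\,t\,n_*(t).$$
Thus $n_*$ is continuous, and hence differentiable. Solving gives $n_*(t)\propto t^{-2\kappa/(2\kappa-1)}$, and $2\kappa/(2\kappa-1)=c/(c-v_2)$. ∎

For the next lemma we use two classical facts about the right half-plane (Garnett, 2007, Chapters I and II). First, the zeros $w$ of a bounded holomorphic function that is not identically zero satisfy $\sum\operatorname{Re}w/(1+|w|^2)<\infty$. Dividing the function by the Blaschke product of any of these zeros leaves it bounded. Second, a bounded harmonic function that extends continuously by zero to all but finitely many boundary points is identically zero.

**Lemma 8.** *If $P$ is the harmonic mean, then (L1) and (L2) imply that $f_*(x)=x^b$ and $\nu_*\{f_*\ge t\}\propto t^{1-1/b}$, where $b=\arccos(v_2/c)/\pi$.*

*Proof.* Let $\rho$ be the image of $2\nu_*$ under $y\mapsto1/y$, and let $\Sigma\subset(0,\infty)$ be its support. Define
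$$\phi(z)=\int\frac{\rho(dw)}{z+w},\qquad\psi(z)=\int\frac{\phi(w)\,\rho(dw)}{z+w},\qquad H=\kappa\phi^2-\psi .$$
Then $\phi(1/x)=f_*(x)$ and $\psi(1/x)=g_*(x)$. All three functions are holomorphic off $\{0\}\cup(-\Sigma)$. By (L2), $H\ge0$ on $(0,\infty)$ and $H=0$ on $\Sigma$. By (L1),
$$\phi(r)\to0\ \text{ as }r\to\infty,\qquad r\phi(r)^2\to0\ \text{ as }r\downarrow0.\tag{12}$$
For $z=re^{i\vartheta}$ with $|\vartheta|<\pi$ and $w>0$, we have $|z+w|\ge(r+w)\cos(\vartheta/2)$. Since $\psi(r)\le\kappa\phi(r)^2$, this gives
$$|H(z)|\le\frac{2\kappa\,\phi(r)^2}{\cos^2(\vartheta/2)}=O\Big(\frac{1+1/r}{\cos^2(\vartheta/2)}\Big).\tag{13}$$

*Step 1: $H$ vanishes identically.* Suppose not. By the identity theorem, $\Sigma$ is discrete in $(0,\infty)$. So $H$ is meromorphic on $\mathbb C\setminus\{0\}$, with poles of order at most two at the points of $-\Sigma$. Because $H\ge0$ on $(0,\infty)$, it has zeros of order at least two at the points of $\Sigma$. We cancel these zeros against the poles.

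By (13), $zH(z)/(1+z)$ is bounded on the right half-plane. Hence $\sum_{w\in\Sigma}w/(1+w^2)<\infty$, and the product
$$\mathcal B(z)=\prod_{w\in\Sigma,\ w\le1}\frac{z-w}{z+w}\ \prod_{w\in\Sigma,\ w>1}\frac{w-z}{w+z}$$
defines a meromorphic function on $\mathbb C\setminus\{0\}$. Its zeros are the points of $\Sigma$, its poles are the points of $-\Sigma$, and all are simple. Its modulus is one on the imaginary axis and at least one on the left half-plane.

Thus $E=H/\mathcal B^2$ is holomorphic on $\mathbb C\setminus\{0\}$. On the right half-plane $zE(z)/(1+z)$ is bounded, and elsewhere $|E|\le|H|$. So $E$ satisfies the last bound in (13) for all $|\vartheta|<\pi$.

On the circle $|z|=r$ we have $|1+z/r|^2=4\cos^2(\vartheta/2)$. Therefore $E(z)(1+z/r)^2=O(1+1/r)$ on that circle, uniformly in $r$. Write $E(z)=\sum_{j\in\mathbb Z}e_jz^j$. Cauchy's estimate gives
$$e_j+\frac{2e_{j-1}}{r}+\frac{e_{j-2}}{r^2}=O\big((1+1/r)\,r^{-j}\big).$$
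Letting $r\to\infty$ shows that $e_j=0$ for $j\ge1$. Multiplying by $r^2$ and letting $r\downarrow0$ shows that $e_{j-2}=0$ for $j\le0$. So $E(z)=e_0+e_{-1}/z$.

But $|E(ir)|=|H(ir)|\le4\kappa\phi(r)^2$. The two limits in (12) force $e_0=0$ and $e_{-1}=0$. Then $H\equiv0$, a contradiction.

*Step 2: solving $\psi=\kappa\phi^2$.* For nonreal $z$, integrate the identity
$$\frac1{(w+z)(w'-z)}=\frac1{w+w'}\Big(\frac1{w+z}+\frac1{w'-z}\Big)$$
against $\rho(dw)\rho(dw')$. All the integrals converge absolutely, and we obtain
$$\phi(z)\phi(-z)=\psi(z)+\psi(-z)=\kappa\big(\phi(z)^2+\phi(-z)^2\big).$$
Take $z=ir$ with $r>0$. Then $\phi(-z)=\overline{\phi(z)}$, and $\phi(ir)$ lies in the open fourth quadrant. The equation becomes
$$\cos\big(2\arg\phi(ir)\big)=\frac1{2\kappa}=\frac{v_2}{c}.$$
So $\arg\phi(\pm ir)=\mp\pi b/2$ for every $r>0$.

On the right half-plane $\operatorname{Re}\phi>0$. Hence $\arg\phi(z)+b\arg z$ is a bounded harmonic function there, and it vanishes on the imaginary axis away from the origin. It is therefore zero. So $z^b\phi(z)$ is holomorphic and real, hence constant, and $\phi(1)=1$ gives $\phi(z)=z^{-b}$.

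A measure is determined by its Stieltjes transform, so $\rho(dw)=\pi^{-1}\sin(\pi b)\,w^{-b}\,dw$. Thus $f_*(x)=x^b$, and
$$\nu_*\{f_*\ge t\}=\tfrac12\rho\big((0,t^{-1/b}]\big)\propto t^{1-1/b}.\qquad∎$$

**Proof of Corollary 1.** The claim about $U$ is in Lemma 5. For each $\epsilon>0$ there is a $C_\epsilon$ such that, for large $n$ and every nontrivial equilibrium,
$$\big|\log_2\big(N(t)/N(2t)\big)-(\gamma-1)\big|\le\epsilon\qquad(C_\epsilon\ell\le t\le\sqrt k/C_\epsilon).$$
Otherwise some intermediate sequence, along a subsequence of $n$, would violate Theorem 3, whose proof applies along subsequences. Sum this estimate over dyadic scales, and use Theorem 2 for the boundedly many scales at each end. This gives
$$N(C_0\ell)=k\,(\sqrt k/\ell)^{\gamma-1+o(1)}.$$
Since $N(C_0\ell)\le n$ and $\ell\ge1$, the lower bound on $\ell$ follows.

The upper bound is immediate if $\ell<t_0$. Otherwise, Lemma 6 and (6) give
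$$N(C_0\ell)\gtrsim M(C_0\ell)/\ell\gtrsim M(\ell)/\ell\ge n-1,$$
and the upper bound follows from the previous display. ∎

**Proof of Proposition 1.** Conditional on her own intensity $x$, an agent's degree is binomial with $n-1$ trials and mean $f(x)$. Fix $\epsilon\in(0,1)$. Since $t_n/\log n\to\infty$, Chernoff's inequality and a union bound show that, with probability tending to one, two things hold. Every agent with $f\ge(1+\epsilon)t_n$ has at least $t_n$ friends, and no agent with $f<(1-\epsilon)t_n$ does.

The numbers of agents with $f\ge(1\pm\epsilon)t_n$ are binomial, with means $\frac n{n-1}N((1\pm\epsilon)t_n)\gtrsim k\to\infty$. Their ratios to their means therefore tend to one in probability. Part 1 now follows from Theorem 2, and from Theorem 3 on letting $\epsilon\downarrow0$. Part 2 follows from Lemma 5. ∎

**Proof of Proposition 2.** (i) Lemma 3 uses only (A1) and $v_2<c$. If $D\ge t_0$, applying it at $\max S$ gives $M(\lambda D)>0$, which is impossible.

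(ii) Here we do not relabel intensities. The payoff formulas and the bound $\Delta V\le v_1\Delta f+v_2\Delta g$ hold for the product technology as well. Now $f$ and $g$ are linear, and $Q(x)=x^2Q(1)$. The function $(1-p)(1-h)^{n-2}$ is a product of nonnegative, nonincreasing convex functions of $x$. So it is convex, and $V$ is concave. Each type therefore has a unique best response, which is positive because $V'(0)>0$. Call these $x_0$ for the sociable type and $x_1$ for the ordinary type.

If $x_0>x_1$, the first-order conditions give
$$c_0x_0Q(1)\le V'(x_0)\le V'(x_1)\le cx_1Q(1).$$
So $x_0\le(c/c_0)x_1$ in all cases. Since $k/n\to0$, it follows that $g/f=(1+o(1))f(x_1)$. An ordinary agent does not gain from a small reduction in intensity, so
$$c\,\frac{n-2}{n-1}f(x_1)\le v_1+v_2(1+o(1))f(x_1).$$
Hence $f(x_1)\le v_1/(c-v_2)+o(1)$, and $f(x_0)\le(c/c_0)f(x_1)$. ∎
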